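# Characterizing the diffusion decomposition of sensory information via data processing

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information between a stimulus and a neural response can be shared among stimuli and features in infinitely many ways. Laquitaine et al. (2025) proposed a way based on Gaussian diffusion, and asked whether axioms could single it out. Their original axioms do not. We give axioms that do, and that mention neither Gaussian noise nor Fisher information.

We consider stimuli in $\mathbb R^d$, $d\ge2$, with arbitrary priors and finitely many responses. Decompositions must be non-negative, complete in every orthonormal basis, additive over responses on average, sensitive to relevant features but not to irrelevant ones, and independent of units. Suppose such a decomposition obeys a data processing inequality for just one nontrivial corruption of the stimulus, which may be any Markov kernel. We prove that the corruption must be white Gaussian noise, and that every feature receives exactly its diffusion total. Either of two further conditions fixes the decomposition stimulus by stimulus: a locality condition on weak corruptions, or a chain rule together with a mean-square bound. We assume no continuity, differentiability or rotational symmetry of the decomposition.

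## 1 Introduction

Mutual information measures how much a neural population transmits. To say what it transmits, one must divide this number among stimuli and their features. The available divisions disagree even on simple tuning curves (DeWeese and Meister, 1999; Butts, 2003; Kostal and D'Onofrio, 2018). A statement such as "these neurons mostly encode edges" may therefore reflect the analyst's choice as much as the neural code.

Laquitaine et al. (2025) proposed to corrupt the stimulus with Gaussian noise and to integrate the resulting Fisher information over all noise levels. This decomposition can be estimated with diffusion models, and it gives a value to every pixel of every image. They left its uniqueness open. The question has three parts. Why Gaussian noise, rather than masking, blur or shot noise? Why this division among features? Why this division among stimuli?

We answer all three for stimuli in Euclidean space of dimension at least two. The main requirement is that there be some nontrivial way of degrading the stimulus that never increases the information credited to a feature. Together with five basic axioms, this determines both the degradation and the feature totals (Theorem 1). One further axiom, for which we offer two alternatives, determines the dependence on the stimulus (Theorem 2). The second alternative involves no locality assumption.

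## 2 Required properties of a decomposition

Fix $d\ge2$. A *model* is the joint law of a stimulus $X\in\mathbb R^d$ and a response $R$ with finitely many values. The prior is arbitrary, and models that differ only in the labels of the responses are identified. Section 5.2 treats general responses.

A *feature* is a unit vector $u$. We write $X_u=u\cdot X$, and $X_\perp$ for the projection of $X$ onto $u^\perp$. A *decomposition* assigns to each model and feature an integrable function $I_u(x;X,R)$, defined up to sets of prior probability zero. Its *feature total* is
$$M_u(X;R)=\mathbb E\,[I_u(X;X,R)].$$
A conditioning bar means that the same rule is applied to the conditional model.

- **Axiom 1: Completeness.** For every orthonormal basis, $\sum_i M_{e_i}(X;R)=I(X;R)$.

Thus pixels, Fourier modes and orthogonal wavelets must each account for all the information.

- **Axiom 2: Positivity.** $I_u(x;X,R)\ge0$.

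- **Axiom 3: Additivity.** $M_u(X;R,R')=M_u(X;R)+M_u(X;R'|R)$, where $M_u(X;R'|R)=\sum_r p(r)\,M_u(X;R'|R=r)$.

- **Axiom 4: Relevance.** (a) If $X_u$ is independent of $(X_\perp,R)$, then $M_u=0$. (b) If $M_u=0$, then $R$ is independent of $X_u$, both marginally and conditionally on $X_\perp$.

Part (b) says that a feature about which the response is informative must receive some credit. The two parts parallel the sensitivity axioms of Sundararajan et al. (2017).

- **Axiom 5: Invariance to units.** For real $a\ne0$ and $b\in\mathbb R^d$, $I_u(ax+b;aX+b,R)=I_u(x;X,R)$.

A *channel* is any Markov kernel $K$ from $\mathbb R^d$ to $\mathbb R^d$. It produces a degraded stimulus $Y\sim K(X,\cdot)$, conditionally independent of $R$ given $X$. We call $K$ *trivial* if it ignores its input or is a deterministic change of units $x\mapsto ax+b$. The *loss* caused by $K$ is
$$L_u(x)=I_u(x;X,R)-\mathbb E\,[I_u(Y;Y,R)\mid X=x].$$
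We cannot ask for a non-negative loss under every channel, since a rotation moves information between features. We ask for it under one.

- **Axiom 6: Stimulus data processing.** There is a nontrivial channel $K$ such that $L_u\ge0$ for every model and feature.

The last axiom concerns where the loss occurs, and has two alternative forms. Let $L_u^\varepsilon$ be the loss under the shrunken channel $x\mapsto\varepsilon Y$, with $Y\sim K(x/\varepsilon,\cdot)$. Call a model *regular* if it has densities $q_r(x)=p(r,x)$ that are bounded and $C^1$, with bounded gradients and $\int|\nabla q_r|^2/q_r<\infty$. We set $0/0=0$.

- **Axiom 7: Locality.** If two regular models have the same densities $q_r$ on an open set $U$, then for every compact $B\subset U$,
$$\int_B\big(L^\varepsilon_u(x)-\tilde L^\varepsilon_u(x)\big)\,p(x)\,dx=o(\varepsilon^2)\qquad(\varepsilon\to0).$$

The alternative is a pointwise form of the chain rule $I(X;R)=I(Y;R)+I(X;R|Y)$, in the spirit of Shannon's (1948) grouping axiom.

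- **Axiom 7′: Grouping.** For the channel $K$,
$$L_u(x)=\mathbb E\,[I_u(X;X,R\,|\,Y)\mid X=x],$$
with $I_u(x;X,R\,|\,Y=y)$ jointly measurable in $(x,y)$. Moreover, $\mathbb E[I_u(X;X,R)^2]$ is bounded by a constant depending only on $u$ and the number of responses.

*Remark 1: The original axioms do not give uniqueness.* The locality axiom of Laquitaine et al. asks that a perturbation on a bounded set have vanishing effect as $|x|\to\infty$. Take any bounded positive function $w$ that vanishes at infinity. Then $I(x)=I(X;R)\,w(x)/\mathbb E\,w(X)$ satisfies their completeness, locality, positivity and additivity axioms, with $I_{R'|R}(x)=I(X;R'|R)\,w(x)/\mathbb E\,w(X)$. Yet its shape is unrelated to the neurons. We do not use their form of locality.

*Remark 2: Joint independence is needed in Axiom 4(a).* Their fifth axiom gives no credit to a pixel that is marginally independent of $R$. This conflicts with completeness when $R$ is the parity of two independent fair binary pixels.

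## 3 Previous characterizations

DeWeese and Meister (1999) selected a measure by additivity, and Kostal and D'Onofrio (2018) constrained measures by coordinate invariance. Neither work divides information among features. The integral identities behind diffusion-based decompositions come from de Bruijn's identity (Stam, 1959) and the I-MMSE relation (Guo et al., 2005). Kong et al. (2024) used them for pixel-wise attribution. Such identities do not by themselves favour Gaussian noise, since analogues hold for other families of channels (Aharoni and Pfister, 2026).

The closest result is that of Azeglio et al. (2026), who characterize a Riemannian metric whose quadratic form is twice the diffusion decomposition. The idea of constraining what is lost under coarse-graining is theirs, and our Axioms 6 and 7 adapt their contraction and locality requirements.

Their argument starts from Gaussian noise. They motivate it by Euclidean symmetry and the semigroup property, which isotropic Cauchy noise also has. They then assume that the loss has a rate, and that this rate is a tensor, is invariant under sufficient statistics, and depends only on $p(r|x)$ and its first derivatives. Čencov's theorem identifies the rate with the Fisher information. We derive all of these assumptions. In exchange we assume completeness and additivity, which they do not.

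**Table 1.** What is assumed and what is derived.

| Property | Azeglio et al. (2026) | Theorems 1 and 2 |
|---|---|---|
| The noise is additive, white and Gaussian | assumed | derived |
| The attribution is quadratic in $u$ | assumed | derived |
| The loss has a rate, independent of the prior | assumed | derived |
| Locality | assumed | not needed for totals; derived under Axiom 7′ |
| Attributions sum to $I(X;R)$ | derived, up to scale | assumed |

## 4 Uniqueness of the diffusion-based decomposition

### 4.1 Statement

For a regular model, write $q=\sum_rq_r$ and $F_u(f)=\int(\partial_uf)^2/f$. The Fisher information along $u$ and its mean are
$$\mathcal J_u(x)=\sum_r\frac{(\partial_up(r|x))^2}{p(r|x)},\qquad \mathbb E\,\mathcal J_u(X)=\sum_rF_u(q_r)-F_u(q).\tag{1}$$

Let $X_t=X+W_t$, where $W$ is a standard Brownian motion independent of $(X,R)$. Let $J_u^t$ be the Fisher information of the model $(X_t,R)$, evaluated at the random point $X_t$. The decomposition of Laquitaine et al., written for a general feature, is
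$$I^*_u(x;X,R)=\frac12\int_0^\infty\mathbb E\,[J_u^t\mid X=x]\,dt.\tag{2}$$
We write $M^*_u$ for its totals. A channel is *white Gaussian* if $K(x,\cdot)=\mathcal N(ax+b,\sigma^2\mathrm{Id})$ for all $x$, with real $a\neq0$ and $\sigma>0$.

**Theorem 1.** *Let $d\ge2$. If a decomposition satisfies Axioms 1–6, then $K$ is white Gaussian, and $M_u=M^*_u$ for every model and feature.*

**Theorem 2.** *If the decomposition also satisfies Axiom 7 or Axiom 7′, then for every model and feature, $I_u=I_u^*$ almost everywhere under the prior. Conversely, $I^*$ satisfies Axioms 1–7 and 7′ with any white Gaussian channel.*

We use the following facts. They are proved in Appendix B, together with the converse part of Theorem 2.

**Lemma 3.**

*(a) For every model and $t\ge0$, $I(X_t;R)=\frac12\sum_i\int_t^\infty\mathbb EJ^s_{e_i}\,ds$.*

*(b) The model $(X_t,R)$ is regular for $t>0$. If $(X,R)$ is regular, then $J^h_u\to\mathcal J_u(X)$ in $L^1$ as $h\downarrow0$.*

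*(c) For $h>0$, $I^*_u(x;X,R\,|\,X_h=y)=\frac12\int_0^h\mathbb E\,[J^t_u\mid X=x,\,X_h=y]\,dt$.*

### 4.2 The channel is Gaussian

Say that a channel *preserves irrelevance* if the following holds for every model and feature: whenever $X_u$ is independent of $(X_\perp,R)$, the response is independent of $Y_u$, both marginally and given $Y_\perp$.

**Proposition 4.** *Let $d\ge2$. If both $K$ and $K\circ K$ preserve irrelevance, then $K$ is trivial or white Gaussian.*

The proof is in Appendix A. It assumes no density, moment or continuity condition on $K$.

Now suppose Axioms 1–6 hold. If $X_u$ is independent of $(X_\perp,R)$, then $M_u=0$. By Axioms 2 and 6, $M_u$ remains zero after one or two applications of $K$. Axiom 4(b) then gives the hypothesis of Proposition 4, so $K$ is white Gaussian.

Apply $K$ to the stimulus $cX$ with $c=\sigma/(a\sqrt h)$. Its output is $X_h$ up to a change of units. By Axiom 5, Axiom 6 therefore holds for $X\mapsto X_h$ at every $h>0$. The same is true of Axiom 7′ when it is assumed. The shrunken channel in Axiom 7 corresponds to $h=\varepsilon^2\sigma^2/a^2$.

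### 4.3 Feature-wise totals

Define
$$D^h_u(X;R)=M_u(X;R)-M_u(X_h;R).$$
Then $0\le D^h_u\le M_u$, and $\sum_iD^h_{e_i}=I(X;R|X_h)$. Adding noise commutes with conditioning on a response, so $D^h_u$ obeys the chain rule of Axiom 3. We compute it first for Gaussian priors, and then realize other priors as posteriors of a Gaussian.

**Gaussian priors.** Take a regular model with an isotropic Gaussian prior. Let $Q_1,Q_2,\dots$ be successively finer finite quantizations of $X_\perp$ that together generate its $\sigma$-field. Axiom 4(a) gives $D^h_u(X;Q_k)=0$. Expanding $D_u^h(X;R,Q_k)$ in both orders yields
$$D^h_u(X;R)\le D^h_u(X;R|Q_k)\le I(X;R|X_h,Q_k).$$
The right side equals $H(R|X_h,Q_k)-H(R|X)$. By martingale convergence it tends to $I(X;R|X_h,X_\perp)$.

Given $(X_h,X_\perp)$, the variable $X_u$ is Gaussian with variance at most $h$. For such a law and bounded $C^1$ functions $f\ge0$, the logarithmic Sobolev inequality (Gross, 1975) states
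$$\mathbb E[f\log f]-\mathbb Ef\,\log\mathbb Ef\le\frac h2\,\mathbb E\,[f'^2/f].$$
Apply it to $f=p(r|\cdot)$, sum over $r$, and average. This gives
$$D^h_u(X;R)\le\frac h2\,\mathbb E\,\mathcal J_u(X).$$
The bound holds for each member of a basis containing $u$. By Lemma 3(a,b), the sums of the two sides over the basis differ by $o(h)$. Each bound is therefore tight:
$$D^h_u(X;R)=\frac h2\,\mathbb E\,\mathcal J_u(X)+o(h).\tag{3}$$

**Bounded stimuli.** Let $X$ be bounded, fix $t>0$, and let $q_r$ be the densities of $(X_t,R)$. Let $g$ be the density of $\mathcal N(0,2t\,\mathrm{Id})$. Since $q/g$ is bounded, we can choose $\eta>0$ with $\eta q\le g/2$.

Build a model with prior $g$ and response $R^\circ$. The response takes the value $r$ with density $\eta q_r$, and an extra value $*$ with density $g-\eta q$. This model is regular, because $g-\eta q\ge g/2\ge\eta q$. The same holds for the coarser response $S=\mathbf 1\{R^\circ\ne*\}$.

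Given $S=1$ the model is $(X_t,R)$, and given $S=0$ the response is constant. By the chain rule, the values of $D_u^h$ for $R^\circ$ and for $S$ differ by $\eta D^h_u(X_t;R)$. By (1), their mean Fisher informations differ by $\eta\,\mathbb EJ^t_u$. Applying (3) to both gives
$$M_u(X_t;R)-M_u(X_{t+h};R)=\frac h2\,\mathbb EJ_u^t+o(h).\tag{4}$$

The function $t\mapsto M_u(X_t;R)$ is non-increasing. Its values and its decrements are bounded by those of $I(X_t;R)$. By Lemma 3(a), it is therefore absolutely continuous on $[0,\infty)$ and tends to zero. Integrating (4) gives $M_u=M^*_u$.

**Arbitrary priors.** Let $S_k=\mathbf 1\{|X|\le k\}$ and $p_k=P(S_k=1)$, and let $n_R$ be the number of responses. Expand $M_u(X;R,S_k)$ in both orders. Since each total lies between zero and the corresponding mutual information,
$$\big|M_u(X;R)-p_kM_u(X;R|S_k=1)\big|\le H(S_k)+(1-p_k)\log n_R\longrightarrow0.$$
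The same estimate holds for $M^*_u$, and the two agree on bounded stimuli. This proves Theorem 1. ∎

### 4.4 Stimulus-specific information

Fix a model and a feature, and omit $u$ from the notation. Let $I^t$ be the attribution in the model $(X_t,R)$, and let
$$L^{t,h}(y)=I^t(y)-\mathbb E\,[I^{t+h}(X_{t+h})\mid X_t=y]\ge0.$$
We first show that either form of the last axiom implies
$$\limsup_{h\downarrow0}\frac1h\,\mathbb E\,[\mathbf 1_B(X_t)L^{t,h}(X_t)]\le\frac12\,\mathbb E\,[\mathbf 1_B(X_t)J^t]\tag{5}$$
for every $t>0$ and compact $B$.

**Under Axiom 7.** Let $q_r$ be the densities of $(X_t,R)$. Choose a smooth, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ near $B$. Form a second model with densities $\chi^2q_r$. Restore the missing mass by adding $\psi^2$ to one of them, where $\psi$ is smooth with compact support disjoint from that of $\chi$.

This model is regular, and its mean Fisher information is $\mathbb E[\chi^2(X_t)J^t]$. By Theorem 1 and Lemma 3(b), its total loss is $\frac h2\mathbb E[\chi^2(X_t)J^t]+o(h)$. Losses are non-negative, so this also bounds its loss on $B$. By Axiom 7, the losses of the two models on $B$ differ by $o(h)$. Letting $\chi\downarrow\mathbf 1_B$ gives (5).

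**Under Axiom 7′.** Let $B^\delta$ be the closed $\delta$-neighbourhood of $B$, and put $V=I(X_t;X_t,R\,|\,X_{t+h})$. By grouping,
$$\mathbb E[\mathbf 1_B(X_t)L^{t,h}(X_t)]=\mathbb E[\mathbf 1_B(X_t)V]\le\mathbb E[\mathbf 1_{B^\delta}(X_{t+h})V]+\mathbb E\big[\mathbf 1\{|X_{t+h}-X_t|>\delta\}V\big].$$
The mean-square bound controls $\mathbb EV^2$ uniformly in $h$. By Cauchy–Schwarz and the Gaussian tail bound, the last term is $o(h)$.

The other term involves only the totals of the conditional models, which Theorem 1 has determined. By Lemma 3(c), it equals
$$\frac12\int_0^h\mathbb E\,[\mathbf 1_{B^\delta}(X_{t+h})J^{t+s}]\,ds.$$
By Lemma 3(b), this is at most $\frac h2\mathbb E[\mathbf 1_{B^\delta}(X_t)J^t]+o(h)$. Letting $\delta\downarrow0$ gives (5).

**Integration over noise levels.** Fix $s>0$ and a compact set $B$. For $t\ge s$ put
$$A(t)=\mathbb E\,[\mathbf 1_B(X_s)I^t(X_t)].$$
For $t>s$, let $\varphi_t(y)=P(X_s\in B\mid X_t=y)$. Brownian increments are independent, so
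$$A(t)-A(t+h)=\mathbb E\,[\mathbf 1_B(X_s)L^{t,h}(X_t)]=\mathbb E\,[\varphi_t(X_t)L^{t,h}(X_t)].\tag{6}$$
The first equality also holds at $t=s$. These decrements lie between zero and those of $I(X_t;R)$, and $0\le A(t)\le I(X_t;R)$. Hence $A$ is absolutely continuous and tends to zero.

The function $\varphi_t$ is continuous and vanishes at infinity. To see this, take a ball of radius $\rho$ about the origin that contains $B$ and has positive prior mass. For $|y|>\rho$, Bayes' rule gives
$$\varphi_t(y)\le C\exp\Big(-\frac{(|y|-\rho)^2}{2(t-s)}+\frac{(|y|+\rho)^2}{2t}\Big)\longrightarrow0.$$

We may therefore apply (5) to the compact sets $\{\varphi_t\ge\lambda\}$ and integrate over $\lambda\in(0,1]$. The reverse Fatou lemma applies because the total loss is $O(h)$. With (6), this gives $-A'(t)\le\frac12\mathbb E[\mathbf 1_B(X_s)J^t]$ for almost every $t$. Thus
$$\mathbb E\,[\mathbf 1_B(X_s)I^s(X_s)]\le\frac12\int_s^\infty\mathbb E\,[\mathbf 1_B(X_s)J^t]\,dt.$$

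Since $B$ is an arbitrary compact set, $I^s\le I^*(\cdot\,;X_s,R)$ almost everywhere. The two functions have the same mean by Theorem 1, so they coincide. Axiom 6 now gives
$$I(x;X,R)\ge\mathbb E\,[I^s(X_s)\mid X=x]=\frac12\int_s^\infty\mathbb E\,[J^t\mid X=x]\,dt.$$
Letting $s\downarrow0$ along a sequence gives $I\ge I^*$. The means again agree, so $I=I^*$ almost everywhere. This proves the uniqueness part of Theorem 2. ∎

## 5 Further results

### 5.1 Other corruption processes

The deduction in Section 4.2 that $K$ is Gaussian uses only Axioms 2 and 4 and the inequality $M_u(Y;R)\le M_u(X;R)$. So take any decomposition satisfying those two axioms, and any nontrivial channel that is not white Gaussian. Then there is a model in which the channel strictly increases the total credited to some feature. This applies to pixel masking, blur, quantization, shot noise, heavy-tailed noise and correlated Gaussian noise.

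### 5.2 General responses

Suppose that a decomposition as in Theorem 2 is also defined for responses in a standard Borel space with $I(X;R)<\infty$, such as Poisson counts. Suppose it is complete there and obeys the local data processing inequality of Laquitaine et al., $I_u(x;X,f(R))\le I_u(x;X,R)$. Then it equals $I^*$ on these models too.

Indeed, let $R_k$ be successively finer finite quantizations that generate $R$. By Tweedie's formula,
$$J^t_u=t^{-2}\,\mathrm{Var}\big(\mathbb E[X_u\mid X_t,R]\;\big|\;X_t\big).$$
Martingale and monotone convergence give $I^*_u(x;X,R_k)\uparrow I^*_u(x;X,R)$. Hence $I_u\ge I^*_u$. Both sides have totals summing to $\lim_kI(X;R_k)=I(X;R)$ over any basis, so they are equal.

### 5.3 Limits on changing the axioms

The last axiom cannot be dropped. The rule $I_u(x)=M^*_u$, which is constant in $x$, satisfies Axioms 1–6.

The pixel basis alone does not suffice. For an invertible diagonal matrix $D$, the rule $I^*_{e_i}(Dx;DX,R)$ satisfies all the axioms restricted to pixels, with Gaussian noise of covariance $D^{-2}$. For two stimuli separated by a vector $v$, it gives pixel $i$ the fraction $(Dv)_i^2/|Dv|^2$ of the information, which depends on $D$.

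Finally, one might wish to impose Axiom 3 at each stimulus:
$$I_u(x;X,(R,R'))=I_u(x;X,R)+\sum_rp(r|x)\,I_u(x;X,R'\,|\,R=r).\tag{7}$$
This asks too much, even without Axiom 6.

**Proposition 5.** *Let $d\ge3$. No decomposition satisfies Axioms 1, 2, 4(a) and (7) while making $\sum_iI_{e_i}(x)$ independent of the orthonormal basis.*

*Proof.* Gleason's (1957) theorem states that, for $d\ge3$, a non-negative function on the unit sphere with the same sum over every orthonormal basis is a positive semidefinite quadratic form.

Take a uniform prior on two points $x,y$, with a response that identifies the stimulus. Let $v$ be the unit vector along $x-y$. By Gleason's theorem and Axiom 4(a), $I_u(x)=a_{xy}(u\cdot v)^2$ for some $a_{xy}\ge0$. Completeness gives $a_{xy}+a_{yx}=2\log2$.

Now take a uniform prior on the vertices $x,y,z$ of an equilateral triangle, again with an identifying response. Apply (7) with the indicator of a pair as the first response. It shows that the attribution at $x$ dominates each of the two-point attributions at $x$.

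Choose two orthogonal unit vectors, one at $15^\circ$ from each edge through $x$. Then $\sum_iI_{e_i}(x)\ge\cos^2(15^\circ)(a_{xy}+a_{xz})$. Averaging over the vertices gives $\log3\ge2\cos^2(15^\circ)\log2>1.29$, which is false. ∎

## 6 Discussion

Under our axioms, Gaussian noise is the only nontrivial degradation compatible with a feature-wise account of information, and the integrated Fisher information is the only such account. Several properties that were never assumed follow from (2). The attribution is a quadratic form in the feature, it is equivariant under rotations, and it recovers the multi-scale metric of Azeglio et al. (2026).

One choice remains with the analyst: the inner product on stimulus space, which says which features are orthogonal. Section 5.3 shows that the answer depends on it. The proofs also need $d\ge2$, and they use the axioms on all priors, including discrete ones. We have not shown that all the axioms are logically independent. It would be useful to know whether a rule that satisfies them approximately, as an estimator built from a learned denoiser might, must be close to (2).

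## Appendix A. Proof of Proposition 4

We use the Kac–Bernstein theorem, in its form without moment assumptions (Kac, 1939; Kagan et al., 1973). If $U,V$ are independent real variables and $U+V$, $U-V$ are also independent, then $U$ and $V$ are Gaussian with equal variance. In this appendix, Gaussian variances may be zero. Sections A.1–A.4 use only that $K$ itself preserves irrelevance.

### A.1 On each hyperplane, the channel is a random gain plus noise

Suppose $u\cdot x=u\cdot x'$. Take $X$ uniform on $\{x,x'\}$, with $R$ identifying $X$. Then $X_u$ is constant, so $Y_u$ is independent of $R$. Thus the law of $u\cdot Y$ depends on the input only through $u\cdot x$. By characteristic functions, for every linear map $T$,
$$\text{the law of }TY\text{ depends on the input }x\text{ only through }Tx.\tag{8}$$

Fix $u$. For $\ell>0$, draw $Y^\ell\sim K(\ell u,\cdot)$, and put $A_\ell=Y^\ell_u/\ell$ and $N_\ell=Y^\ell_\perp$. For $w\in u^\perp$, the map $Ty=y_\perp+(y_u/\ell)w$ sends both $\ell u$ and $w$ to $w$. By (8), $A_\ell w+N_\ell$ has the law of $Y_\perp+(Y_u/\ell)w$ under input $w$. As $\ell\to\infty$, this tends to the law of $Y_\perp$ under input $w$.

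Taking $w=0$ and one nonzero $w$ shows that $(A_\ell,N_\ell)$ is tight as $\ell\to\infty$. Let $(A,N)$ be a subsequential limit in law. Using (8) once more, we obtain, for every input $x$,
$$Y_\perp\overset{\rm law}=Ax_\perp+N.\tag{9}$$
Here $A$ is a scalar, and the law of $(A,N)$ depends on $u$ but not on $x$.

Every vector $\xi$ lies in some hyperplane $u^\perp$. So (9) also shows that $x\mapsto\int e^{i\xi\cdot y}K(x,dy)$ is continuous for each $\xi$.

### A.2 A Gaussian prior has Gaussian posteriors

From here through A.4, let $X\sim\mathcal N(0,\mathrm{Id})$. For a Borel set $B\subset u^\perp$, let $g_B(Y_\perp)=P(X_\perp\in B\mid Y_\perp)$.

Condition on $X_u=c$, and take $R=\mathbf 1_B(X_\perp)$. By (8), the law of $(X_\perp,Y_\perp)$ does not depend on $c$. Since irrelevance is preserved, $P(X_\perp\in B\mid Y)=g_B(Y_\perp)$ in each conditioned model. Averaging over $c$,
$$P(X_\perp\in B\mid X_u,Y)=g_B(Y_\perp).\tag{10}$$
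So $X_u$ and $X_\perp$ are independent given $Y$, and the posterior of $X_\perp$ depends only on $Y_\perp$.

Apply this to the finitely many directions $e_i$ and $(e_i+e_j)/\sqrt2$. Under almost every posterior the coordinates are independent, and so are $X_i+X_j$ and $X_i-X_j$. By Kac–Bernstein, the posterior is
$$\mathcal N\big(m(Y),\,v(Y)\,\mathrm{Id}\big).$$

For each $u$, the variance $v$ is almost surely a function of $Y_\perp$ by (10). Also, $X_u$ is independent of $(X_\perp,Y_\perp)$ by (8). Taking $u=e_1,\dots,e_d$ shows that $X_1,\dots,X_d,v$ are mutually independent. Hence
$$d=\mathbb E[|X|^2\mid v]=dv+\mathbb E[|m|^2\mid v].$$
It follows that $v\le1$, and that the posterior equals the prior when $v=1$.

Let $E=\{v<1\}$ and $p=P(E)$. If $p=0$, then $K(x,\cdot)$ is the same law for almost every $x$, and so for every $x$ by continuity. Such a channel is trivial. Assume from now on that $p>0$.

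### A.3 The nonzero gain is deterministic

Fix $u$, put $n=d-1$, and let $\phi$ be the standard Gaussian density on $u^\perp$. By (9) and a change of variables, the joint law of $(X_\perp,Y_\perp)$ is
$$\phi(w)\,\big[\lambda_z(dw)\,dz+dw\,\mu(dz)\big],$$
where
$$\lambda_z(B)=\mathbb E\Big[\mathbf 1\{A\neq0\}\,|A|^{-n}\,\mathbf 1_B\Big(\frac{z-N}{A}\Big)\Big],\qquad \mu=P(N\in\cdot\,,\,A=0).$$

Write $\mu=c(z)\,dz+\mu_s$, with $\mu_s$ singular. For $\mu_s$-almost every $z$ the posterior is $\phi$, so $v=1$. Since $p>0$, we must have $P(A\ne0)>0$, and $v<1$ on a set of $z$ of positive Lebesgue measure.

For Lebesgue-almost every $z$, the measure $\lambda_z+c(z)\,\mathrm{Leb}$ is a positive multiple of the posterior divided by $\phi$. There are two cases:

- If $v<1$, it is a finite multiple of an isotropic Gaussian law.
- If $v=1$, it is a multiple of Lebesgue measure.

The mass $\kappa=\mathbb E[|A|^{-n};A\ne0]$ of $\lambda_z$ does not depend on $z$. The first case occurs, so $0<\kappa<\infty$. This rules out the second case, because a finite nonzero measure is not a multiple of Lebesgue measure. Thus $v<1$ and $c(z)=0$ for almost every $z$. In particular,
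$$\text{the law of }Y_\perp\text{ restricted to }E^c\text{ is singular.}\tag{11}$$

Define the probability measure $P'=\kappa^{-1}|A|^{-n}\mathbf 1\{A\ne0\}\,P$, and put $\alpha=1/A$ and $\zeta=-N/A$. Under $P'$, the variable $\alpha z+\zeta$ is isotropic Gaussian for almost every $z$. Along a sequence of such points with $|z|\to\infty$, we have $z\cdot(\alpha z+\zeta)/|z|^2\to\alpha$. So $\alpha$ is Gaussian under $P'$.

On the other hand,
$$\mathbb E'|\alpha|^{-n}=P(A\neq0)/\kappa<\infty.$$
Since $n\ge1$, this is impossible for a Gaussian of positive variance. Therefore $\alpha$ is a nonzero constant, and $\zeta\sim\mathcal N(\zeta_0,\tau\,\mathrm{Id})$ under $P'$ for some $\zeta_0$ and $\tau\ge0$. Multiplying by $\phi$ recovers the posterior. Almost surely on $E$,
$$v=\frac{\tau}{1+\tau},\qquad m_\perp=\frac{\alpha Y_\perp+\zeta_0}{1+\tau}.\tag{12}$$

### A.4 Combining the hyperplanes

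By (12), $v$ equals a constant $v_0<1$ on $E$. The event $E$ is independent of $X$. Given $E$, the standard Gaussian $X$ is therefore the sum of $m$ and an independent $\mathcal N(0,v_0\mathrm{Id})$ variable. Dividing characteristic functions shows that $m\sim\mathcal N(0,(1-v_0)\mathrm{Id})$ given $E$.

Equation (12) for $u=e_1$ and $u=e_2$ gives $Y=Dm+b$ on $E$, for a fixed matrix $D$ and vector $b$. For any $w\neq0$, equation (12) with $u\perp w$ shows that $w\cdot Y$ is a nonzero multiple of $w\cdot m$ plus a constant. Since $m$ has full support, every $w$ is an eigenvector of $D^\top$. So $D$ is a nonzero scalar.

Given $E$, the pair $(X,Y)$ is thus jointly Gaussian with scalar covariance blocks. Given $E^c$, it is independent. Consequently,
$$K(x,\cdot)=p\,\mathcal N(ax+b,\sigma^2\mathrm{Id})+(1-p)\,\nu,\qquad a\ne0,\ \sigma\ge0,\tag{13}$$
for almost every $x$, and so for every $x$ by continuity. If $p<1$, then by (11) the fixed law $\nu$ has singular projections on all hyperplanes.

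### A.5 There are no erasures

Suppose $p<1$.

If $\sigma>0$, then $K\circ K$ is the sum of a Gaussian part centred at $a^2x$ plus a constant, and a fixed part. The fixed part contains the absolutely continuous measure
$$p(1-p)\int\nu(dy)\,\mathcal N(ay+b,\sigma^2\mathrm{Id}).$$
The fixed part is determined by the channel, as its vague limit when $|x|\to\infty$. But A.1–A.4 apply to $K\circ K$ and show that this part has singular projections, a contradiction.

If $\sigma=0$, fix $u$ and let $\nu_\perp$ be the projection of $\nu$. Choose $c$ with $\nu\{y_u=c\}=0$, and $w\in u^\perp$ with $\nu_\perp\{w\}=0$. Let $R$ be a fair bit. Define $X$ through $V=aX+b$, where $V_u=c$, $V_\perp\sim\nu_\perp$ if $R=0$, and $V_\perp=w$ if $R=1$. Then $X_u$ is constant.

On the event $\{Y_u=c,\ Y_\perp\neq w\}$ we have $P(R=0|Y)=1$. On the event $\{Y_u\ne c\}$ we have $P(R=0|Y)=1/2$. Both events have positive probability, and $Y_\perp$ has law $\nu_\perp$ given either one. So $P(R=0|Y)$ is not a function of $Y_\perp$, and irrelevance is not preserved.

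Hence $p=1$, and (13) is trivial or white Gaussian. ∎

## Appendix B. Properties of the diffusion decomposition

### B.1 Proof of Lemma 3

Let $\phi_t$ be the density of $\mathcal N(0,t\,\mathrm{Id})$. For a nonzero measure $\mu$ of mass at most one, Cauchy–Schwarz gives
$$\frac{(\partial_u(\mu*\phi_t))^2}{\mu*\phi_t}(y)\le\frac1{t^2}\int(x_u-y_u)^2\phi_t(y-x)\,\mu(dx).\tag{14}$$
The right side has integral at most $1/t$. In particular, $(X_t,R)$ is regular.

**(a)** For bounded $X$, de Bruijn's identity (Stam, 1959) says that the differential entropy of $X_t$ has derivative $\frac12\sum_iF_{e_i}$ of its density. Applied to the prior and to each posterior, as in Laquitaine et al., it gives
$$I(X_s;R)-I(X_t;R)=\frac12\sum_i\int_s^t\mathbb EJ^\tau_{e_i}\,d\tau\qquad(0<s<t).$$

For a general prior, condition on $|X|\le k$ and let $k\to\infty$. The left side converges, because mutual information with a fixed finite response set is continuous in total variation. The right side converges by (1), (14) and dominated convergence.

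As $s\downarrow0$, we have $I(X_s;R)\to I(X;R)$ by lower semicontinuity and data processing. As $t\to\infty$, the laws of $X_t$ given the different responses merge in total variation, so $I(X_t;R)\to0$.

**(b)** Let $f$ be $q$ or one of the $q_r$. Then $f*\phi_h$ and its gradient converge locally uniformly to $f$ and its gradient. Cauchy–Schwarz gives $F_u(f*\phi_h)\le F_u(f)$, and Fatou's lemma then gives $F_u(f*\phi_h)\to F_u(f)$. By (1), $\mathbb EJ^h_u\to\mathbb E\mathcal J_u(X)$.

Since $q(X)>0$ almost surely, we also have $\liminf_hJ^h_u\ge\mathcal J_u(X)$ almost surely. So $(\mathcal J_u(X)-J^h_u)^+\to0$ in $L^1$ by dominated convergence. Together with the convergence of means, this gives convergence in $L^1$.

**(c)** Let $X'$ be a second noisy copy of $X$, with independent noise of variance $\gamma$. The pair $(X',X_h)$ has the sufficient statistic
$$T=\frac{hX'+\gamma X_h}{h+\gamma}.$$
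With $t=h\gamma/(h+\gamma)$, the triple $(X,T,X_h)$ has the law of $(X,X_t,X_h)$.

The Fisher information with respect to $X'$, given $X_h$, is therefore $h^2/(h+\gamma)^2$ times that of the model $(X_t,R)$ at $T$. This factor equals $dt/d\gamma$. Changing variables in (2) proves the claim. ∎

### B.2 Verification of the axioms

**Axioms 1–3 and 5.** Completeness is Lemma 3(a), and positivity is immediate. Additivity follows from (1): $F_u$ is homogeneous of degree one, so the sums telescope. A change of units multiplies noise levels by $a^2$ and divides Fisher informations by $a^2$, leaving (2) unchanged. It therefore suffices to check Axioms 6, 7 and 7′ for the channels $X\mapsto X_h$.

**Axiom 4.** If $X_u$ is independent of $(X_\perp,R)$, the same holds after noise is added. So $J^t_u=0$.

Conversely, suppose $M^*_u=0$. For almost every $t$, the smooth function $P(R=r|X_t=y)$ then does not depend on $y_u$. Hence $I(X_t;R)\le I(X_\perp;R)$. Letting $t\downarrow0$ gives $I(X_u;R|X_\perp)=0$.

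For marginal independence, set $y=t\theta u$. This shows that
$$\frac{\mathbb E\,[\mathbf 1\{R=r\}\,e^{\theta X_u-|X|^2/2t}]}{\mathbb E\,[e^{\theta X_u-|X|^2/2t}]}$$
does not depend on $\theta$. By uniqueness of Laplace transforms, $X_u$ and $R$ are independent under the joint law reweighted by $e^{-|X|^2/2t}$. Letting $t\to\infty$ shows that they are independent.

**Axioms 6 and 7.** The loss is
$$L_u(x)=\frac12\int_0^h\mathbb E\,[J^t_u\mid X=x]\,dt\ge0.\tag{15}$$
For a regular model, Lemma 3(b) gives $\int_BL_u\,q=\frac h2\int_B\mathcal J_u\,q+o(h)$. The leading term depends only on the densities near $B$.

**Axiom 7′.** Averaging Lemma 3(c) over $X_h$ given $X=x$ yields (15), which is the grouping identity.

For the mean-square bound, put $V_t=\frac12\int_0^tJ^s_u\,ds$. By Lemma 3(c), $\mathbb E[V_t|X_t]$ is a feature total of a conditional model, so it is at most $\log n_R$. Since $J^t_u$ is a function of $X_t$,
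$$\mathbb E\,[I^*_u(X)^2]\le\mathbb EV_\infty^2=\int_0^\infty\mathbb E\,[J^t_uV_t]\,dt\le2M^*_u\log n_R\le2(\log n_R)^2.$$
This completes the proof of Theorem 2. ∎
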